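\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Kpt}{K_{\mathrm{pt}}}
\newcommand{\Kcr}{K_{\mathrm{cr}}}
\newcommand{\Kall}{K_{\mathrm{all}}}

\begin{document}
\title{Counting the Readings Needed to Stabilize Queues with Delayed Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When customers choose among parallel queues using old information, the queues can oscillate. Novitzky, Pender, Rand and Wesson showed that announcing the velocity of a queue together with its length postpones the oscillations, and asked how many higher derivatives would guarantee stability for a given delay. Any derivative of order two or more destabilizes their fluid model. We therefore allow any linear combination of $K$ readings of a queue or its derivatives, taken at arbitrary past times, whose weights on the queue length sum to one. We bound the least $K$ that gives linear stability for all delays up to $\Delta$. For a fixed system in which delay can cause oscillations, order $\log\Delta$ readings are necessary as $\Delta\to\infty$, and an unweighted average of this many makes every solution converge. As the arrival rate $\lambda$ grows with the other parameters fixed, the least $K$ lies between constant multiples of $\lambda^{2/3}(\log\lambda)^{2/3}$ and $\lambda^{2/3}(\log\lambda)^{8/9}$. If stability must also hold at all lower arrival rates, and $\Delta$ is at least the mean service time, the least $K$ has order exactly $\lambda$.
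\end{abstract}

\section{Introduction}
A customer who reads a delay announcement often needs time to reach the queue of their choice. In the meantime, other customers act on the same announcement, and the queue that looked short becomes long. Pender et al. \cite{PRW} modeled this effect by delay differential equations and found a critical delay beyond which the queues oscillate. They also studied announcing a moving average. Later work treats random delays \cite{NP}, several constant delays \cite{DP}, and Erlang travel times \cite{AP}. Bernard and Crauste \cite{BC} give an optimal stability condition for scalar equations in terms of the mean delay. These papers take the distribution of the delays, or its mean, as given.

Novitzky et al. \cite{NPRW} treat the announcement as something to design. In their model, customers with logit sensitivity $\theta$ arrive at rate $\lambda$ to $N$ queues with service rate $\mu$, and are told $q+\delta\dot q$ for each queue. A good weight $\delta$ increases the critical delay, but only by a bounded factor. With $a=\lambda\theta/N>\mu$ and $0\le\delta<1/a$, their formula reads
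\begin{equation}\label{eq:velocity}
\Delta_{cr}=\arccos\Big(-\frac{\delta a^2+\mu}{a(1+\delta\mu)}\Big)\sqrt{\frac{1-\delta^2a^2}{a^2-\mu^2}}\ \le\ \frac{\pi}{\sqrt{a^2-\mu^2}} .
\end{equation}
They close by asking how many higher derivatives must be announced to secure stability for a given delay. We study this question while letting the manager choose the time of each reading as well as the order of the derivative.

The closest counting result that we know is in discrete time. Dmitrishin et al. \cite{DHKKS} use Fej\'er kernels to find how many equally spaced past states are needed to stabilize a fixed point or a 2-cycle of a map. Our readings may be arbitrarily old and arbitrarily spaced, so there is no polynomial of bounded degree to work with. The limits on delay margins in \cite{MM,RKL} come from unstable open-loop poles. The queues have no such poles, and our limits come from the number of readings.

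\subsection{Contributions of Paper}
We consider linear announcements that report a constant queue length correctly. Let $\Kcr$ be the least number of readings that gives linear stability at every delay up to $\Delta$. Let $\Kall$ be the least number when all lower arrival rates must be covered too, and $\Kpt$ the least number when only the single pair $(\lambda,\Delta)$ matters. Table \ref{tab} lists our bounds in terms of
\[
x=\frac{\lambda\theta\Delta}{N},\qquad \rho=\frac{\lambda\theta}{N\mu}.
\]

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
 & Range & Lower bound & Upper bound\\
\midrule
$\Kpt$ & all & $\log\min\{x,\rho\}$ & $\log\min\{x,\rho\}$\\
$\Kcr$ & $x\log x\le\rho^3$ & $x^{2/3}(\log x)^{2/3}$ & $x^{2/3}(\log x)^{8/9}$\\
$\Kcr$ & $x\ge\rho^3$ & $\rho^2\log x/\log\rho$ & $\rho^2\log x$\\
$\Kall$ & $\rho\le x\le\rho^{5/2}$ & $x^{2/3}\rho^{1/3}$ & $x^{2/3}\rho^{1/3}$\\
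$\Kall$ & $x\ge\rho^{5/2}$ & $\rho^2\log x/\log\rho$ & $\rho^2\log x$\\
\bottomrule
\end{tabular}
\caption{The number of readings for $x,\rho\ge2$, up to absolute constants.}\label{tab}
\end{table}

\begin{itemize}
\item We extend the limit \eqref{eq:velocity} to every announcement with $K<\rho^2/4$ readings. Its critical delay is at most $21K^{3/2}/\sqrt{a^2-4K\mu^2}$. We show by construction that the exponent $3/2$ cannot be lowered.
\item For fixed $\rho>1$, we prove that $\Kcr$ and $\Kall$ have order $\log\Delta$ as $\Delta\to\infty$. Thus the best critical delay eventually grows exponentially in $K$.
\item The lower bounds allow velocities and weights of either sign. The upper bounds on $\Kcr$ and $\Kall$ use queue lengths only.
\item For two queues, the announcements that bound $\Kall$ make every solution of the nonlinear model converge. For $N$ queues the same holds if they are designed with $x$ and $\rho$ multiplied by $N/2$.
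\end{itemize}
We do not close the factors $(\log x)^{2/9}$ and $\log\rho$ in the table, and we do not determine the order of $\Kall$ when $\mu\Delta<1$.

\subsection{Organization of Paper}
Section \ref{sec:model} defines the announcements, rules out higher derivatives, and treats a single known delay. Section \ref{sec:lower} proves the lower bounds on $\Kcr$ and $\Kall$, and Section \ref{sec:upper} gives the constructions. Section \ref{sec:end} concludes. Two proofs appear in the Appendix.

\section{The Queueing Model}\label{sec:model}
Let $N\ge2$ and $\lambda,\mu,\theta>0$. If the delay is $d>0$ and $I_j(t)$ is the announcement about queue $j$, the fluid model of \cite{NPRW} is
\begin{equation}\label{eq:model}
\dot q_j(t)=\lambda\,\frac{\exp(-\theta I_j(t-d))}{\sum_{l=1}^N\exp(-\theta I_l(t-d))}-\mu q_j(t),\qquad 1\le j\le N.
\end{equation}
An \emph{announcement with $K$ readings} has the form
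\begin{equation}\label{eq:ann}
I_j(t)=\sum_{k=1}^K\delta_k\,q_j^{(n_k)}(t-\tau_k),\qquad \sum_{k:\,n_k=0}\delta_k=1.
\end{equation}
The weights $\delta_k$ are real and nonzero, the ages $\tau_k$ are nonnegative, the orders $n_k$ are nonnegative integers, and the pairs $(n_k,\tau_k)$ are distinct. The velocity announcement has $K=2$. The normalization says that a constant queue is reported at its true length. Without it, the manager could stabilize the system by telling customers nothing.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $\hat f$ for the Laplace transform of $f$, and $\mathbb H$ for the closed half-plane $\re s\ge0$.

\subsection{Conditions for Stability}
Recall that $a=\lambda\theta/N$, $\rho=a/\mu$ and $x=a\Delta$. Define
\[
E(s)=a\sum_{k=1}^K\delta_ks^{n_k}e^{-s\tau_k},\qquad L(s)=\frac{E(s)}{s+\mu}.
\]
The normalization is $E(0)=a$. We linearize \eqref{eq:model} at the equilibrium $q_j=\lambda/(N\mu)$, as in \cite{NPRW}. The sum of the deviations decays at rate $\mu$, and the other $N-1$ modes have the characteristic function
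\begin{equation}\label{eq:char}
\Phi(s)=s+\mu+E(s)e^{-sd}=(s+\mu)\big(1+L(s)e^{-sd}\big).
\end{equation}
The announcement is \emph{stable at $(\lambda,d)$} if $\Phi$ has no zero in $\mathbb H$. When only queue lengths are read, the equation is retarded and this implies local exponential stability. We define $\Kpt\le\Kcr\le\Kall$ as the least $K$ for which one announcement is stable, respectively,
\[
\text{at }(\lambda,\Delta),\qquad\text{on }\{\lambda\}\times(0,\Delta],\qquad\text{on }(0,\lambda]\times(0,\Delta].
\]
A change of the time unit shows that these numbers depend only on $x$ and $\rho$. One reading suffices when $\rho\le1$ \cite{NPRW}. \emph{From now on we assume $\rho>1$ and $x\ge2$.}

Our first result is an instance of the classical instability of equations of advanced type \cite{BeC}. We include its short proof.

\begin{proposition}\label{prop:adv}
If some $n_k\ge2$, then for every $d>0$ the function $\Phi$ has zeros with arbitrarily large real part.
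\end{proposition}
\begin{proof}
Put $d_k=d+\tau_k$ and $\kappa=\max_k(n_k-1)/d_k>0$. Let $J$ be the set of maximizers; the $d_k$ with $k\in J$ are distinct. Substitute $s=\ii\omega+\kappa\log\omega+z$, and let $\omega\to\infty$ along a sequence on which every $e^{-\ii\omega d_k}$ converges. Then $1+L(s)e^{-sd}$ converges, locally uniformly in $z$, to $1+\sum_{k\in J}b_ke^{-zd_k}$ with all $b_k\ne0$. By Hadamard's theorem the limit has a zero, since it is not a single exponential. Hurwitz's theorem finishes the proof.
\end{proof}

We may therefore assume that all $n_k\le1$, so that $L$ and $L'$ are bounded on $\mathbb H$. If the delay is known exactly, very few readings are needed.

\begin{proposition}\label{prop:pt}
If $\rho\ge2$, then $\log_{12}\min\{x,\rho\}\le\Kpt\le3+2\log_2\min\{x,\rho\}$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:pt}.
\end{proof}

Such an announcement may fail when customers arrive sooner than expected. The next section shows that moving the critical delay beyond $\Delta$ costs much more.

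\section{Limits on the Critical Delay}\label{sec:lower}
In this section we fix an announcement with $K$ readings that is stable on $\{\lambda\}\times(0,\Delta]$, and we put $\omega_0=2\pi/\Delta$. We first show that the announcement must damp all frequencies above $\omega_0$.

\begin{lemma}\label{lem:high}
We have $|L(\ii\omega)|<1$ whenever $|\omega|\ge\omega_0$.
\end{lemma}
\begin{proof}
By symmetry, take $\omega\ge\omega_0$. The points $e^{-\ii\omega d}$ with $0<d\le\Delta$ cover the unit circle, so stability gives $|L(\ii\omega)|\ne1$. By continuity it remains to exclude the case that $|L(\ii\omega)|>1$ for all $\omega\ge\omega_0$.

In that case, fix $\omega$ and let $d(\sigma)=\sigma^{-1}\log|L(\sigma+\ii\omega)|$. This tends to $+\infty$ as $\sigma\downarrow0$, and is at most $\Delta/2$ at $\sigma=B:=(2/\Delta)\log\sup_{\mathbb H}|L|$. Hence on some interval in $(0,B]$ it passes from $\Delta$ to $\Delta/2$ while staying between these values. On this interval, with $s=\sigma+\ii\omega$, the number $L(s)e^{-sd(\sigma)}$ has modulus one. Since $|L|>1$ there, the argument of $L$ changes by at most $B\sup_{\mathbb H}|L'|$, whereas $\omega d(\sigma)$ changes by $\omega\Delta/2$. For large $\omega$ the number therefore equals $-1$ at some $\sigma$, which contradicts stability.
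\end{proof}

The number of readings enters through matrix rank. For any real $\omega_*,u_1,\dots,u_n$, the matrix with entries $E(\ii\omega_*+\ii u_j-\ii u_l)$ has rank at most $2K$. Indeed, a length contributes rank one and a velocity contributes rank at most two. Also, the Cauchy--Schwarz inequality for the singular values of a square matrix $T$ gives
\begin{equation}\label{eq:trace}
|\operatorname{tr}T|^2\le\operatorname{rank}(T)\sum_{j,l}|T_{jl}|^2 .
\end{equation}

\begin{theorem}\label{thm:explicit}
If $4K<\rho^2$, then
\[
\Delta\le\frac{21\,NK^{3/2}}{\sqrt{\lambda^2\theta^2-4KN^2\mu^2}}.
\]
\end{theorem}
\begin{proof}
Let $n=4K$ and $T_{jl}=E(\ii(j-l)\omega_0)$ for $1\le j,l\le n$. The diagonal entries equal $a$. By Lemma \ref{lem:high}, the others satisfy $|T_{jl}|^2\le\mu^2+(j-l)^2\omega_0^2$. Since $\sum_{j,l}(j-l)^2\le n^4/6$, inequality \eqref{eq:trace} gives
\[
n^2a^2\le2K\big(na^2+n^2\mu^2+n^4\omega_0^2/6\big).
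\]
Thus $a^2-4K\mu^2\le\frac{32}{3}K^3\omega_0^2$, and $2\pi\sqrt{32/3}<21$.
\end{proof}

\subsection{Sharper Bounds in Heavy Traffic}
To improve Theorem \ref{thm:explicit}, we measure the bandwidth on which $E$ is large. Put
\[
M=\max_{|\omega|\le\omega_0}|E(\ii\omega)|\ge a,\qquad \beta=\frac1{M^2}\int_{-\omega_0}^{\omega_0}|E(\ii\omega)|^2\,d\omega\le2\omega_0.
\]
The first step of the next proof is a Nikolskii inequality of the kind due to Borwein and Erd\'elyi \cite{BE}.

\begin{lemma}\label{lem:band}
We have $K\ge c\min\{\rho^2,\ (a/\beta)^{2/3},\ x^2\}$.
\end{lemma}
\begin{proof}
Let $M$ be attained at $\omega_*$, and let $R>0$. Inequality \eqref{eq:trace} with $u_j=jR/n$ gives $n^2M^2\le2Kn\sum_{|l|<n}|E(\ii\omega_*+\ii lR/n)|^2$. Multiply by $R/n^2$, let $n\to\infty$, and apply Lemma \ref{lem:high}:
\[
RM^2\le2K\int_{\omega_*-R}^{\omega_*+R}|E(\ii\omega)|^2d\omega\le2K\beta M^2+4KR\big(\mu^2+(R+\omega_0)^2\big).
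\]
The choice $R=4K\beta$ yields $a^2\le M^2\le8K\mu^2+256K^3\beta^2+16K\omega_0^2$. One of the three terms is at least $a^2/3$.
\end{proof}

We bound $\beta$ by averaging Bode's sensitivity integral \cite{Bode} over the delay.

\begin{lemma}\label{lem:bode}
We have $\int_{\mathbb R}\log^+|L(\ii\omega)|\,d\omega\le C\omega_0$.
\end{lemma}
\begin{proof}
Choose the time unit so that $\Delta=1$. For $0<d\le1$, let $F_d(s)=1+L(s)e^{-sd}$. The function $\log|F_d|$ is harmonic, bounded above, and continuous on $\mathbb H$, and it tends to zero along the positive real axis. By the Herglotz representation, it is the Poisson integral of its boundary values. Let $\phi(t)=4\min\{t,1-t\}$ and
\[
U(\omega)=\int_0^1\phi(t)\log|F_t(\ii\omega)|\,dt .
\]
Fubini's theorem gives, for $\sigma>0$,
\begin{equation}\label{eq:poisson}
\int_{\mathbb R}\frac{\sigma^2U(\omega)}{\sigma^2+\omega^2}\,d\omega=\pi\sigma\int_0^1\phi(t)\log|F_t(\sigma)|\,dt\le\frac{4\pi\sup_{\mathbb H}|L|}{\sigma},
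\end{equation}
where we used $\phi(t)\le4t$ and $\log|F_t(\sigma)|\le|L(\sigma)|e^{-\sigma t}$.

For $|\omega|\ge2\pi$, Lemma \ref{lem:high} lets us expand the logarithm in powers of $L$. Since $|\hat\phi(\ii\omega)|\le16/\omega^2$, we obtain $|U(\omega)|\le\sum_{n\ge1}16/(n^3\omega^2)\le C/\omega^2$.

For $0<|\omega|<2\pi$, we use $|1+re^{\ii\alpha}|\ge(1+r)|\cos(\alpha/2)|$ for $r\ge0$. The mean of $-\log|\cos|$ over any interval of length $|\omega|/2$ is at most $C+|\log|\omega||$. Since $\phi\le2$,
\[
U(\omega)\ge\log^+|L(\ii\omega)|-C-2|\log|\omega||.
\]
As $U$ is bounded above, it is integrable. Letting $\sigma\to\infty$ in \eqref{eq:poisson} gives $\int U\le0$, and the two estimates prove the lemma.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $\rho>1$ and $x\ge2$,
\[
\Kcr\ge c\min\{(x\log x)^{2/3},\ \rho^2\},\qquad \Kall\ge c\min\{x,\ x^{2/3}\rho^{1/3},\ \rho^2\}.
\]
\end{theorem}
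\begin{proof}
Let $\ell=a/(\mu+\omega_0)\ge\min\{x,\rho\}/8$. For $|\omega|\le\omega_0$ we have
\begin{equation}\label{eq:EL}
|E(\ii\omega)|/M\le\min\{1,\ |L(\ii\omega)|/\ell\}.
\end{equation}

\paragraph{Case 1: one arrival rate.} If $\ell\ge2$, Lemma \ref{lem:bode} shows that the set where $|L(\ii\omega)|>\sqrt\ell$ has measure at most $C\omega_0/\log\ell$. By \eqref{eq:EL}, the other frequencies contribute at most $2\omega_0/\ell$ to $\beta$. Hence $\beta\le C\omega_0/\log(2+\ell)$, and this also holds trivially for $\ell<2$. If $\rho\ge x^{1/3}$, it follows that $a/\beta\ge cx\log x$. Otherwise $(a/\beta)^{2/3}\ge cx^{2/3}\ge c\rho^2$. Lemma \ref{lem:band} gives the bound on $\Kcr$.

\paragraph{Case 2: all lower arrival rates.} Replacing $\lambda$ by $\lambda'$ multiplies $L$ by $\lambda'/\lambda$. Therefore $1+L(s)e^{-s\Delta}$ omits $(-\infty,0]$ on $\mathbb H$, and its principal square root $P$ has positive real part. The Poisson inequality and Lemma \ref{lem:bode} give
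\[
\log|L(\omega_0)|\le\frac1{\pi\omega_0}\int_{\mathbb R}\log^+|L(\ii\omega)|\,d\omega\le C,
\]
so $|P(\omega_0)|\le C$. We now use the standard proof of Kolmogorov's weak-type inequality. For $t>0$, the harmonic function $\re\big(P/(P+t)\big)$ takes values in $[0,1]$. It is at least $1/2$ where $|P|\ge t$, and at most $C/t$ at $s=\omega_0$. The Poisson kernel for this point is at least $1/(2\pi\omega_0)$ on $[-\omega_0,\omega_0]$. Thus $|P(\ii\omega)|\ge t$ on a part of that interval of measure at most $C\omega_0/t$. Since $|L|>y\ge2$ implies $|P|\ge\sqrt{y/2}$,
\[
\operatorname{meas}\{|\omega|\le\omega_0:\ |L(\ii\omega)|>y\}\le C\omega_0y^{-1/2}.
\]
The same bound is trivial for $0<y<2$. By \eqref{eq:EL},
\[
\beta\le\int_0^12y\cdot C\omega_0(\ell y)^{-1/2}\,dy\le C\omega_0\ell^{-1/2}.
\]
Hence $(a/\beta)^{2/3}\ge cx^{2/3}\min\{x,\rho\}^{1/3}$, and Lemma \ref{lem:band} gives the bound on $\Kall$.
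\end{proof}

\subsection{Long Delays}
The bounds above stop growing when they reach $\rho^2$. We pass this level with Alon's method of entrywise powers \cite{Alon}.

\begin{theorem}\label{thm:long}
For each fixed $\rho>1$, we have $\liminf_{x\to\infty}\Kcr/\log x>0$. If $\rho\ge2$ and $x\ge\rho^3$, then
\[
\Kcr\ge c\,\rho^2\,\frac{\log x}{\log\rho}.
\]
The last bound holds for $\Kall$ whenever $\rho\ge2$ and $x\ge\rho^{5/2}$.
\end{theorem}
\begin{proof}
Choose $\eta>0$ with $\varepsilon:=(1+\eta^2)/\rho^2<1$, and let $n=1+\lfloor\eta\mu/\omega_0\rfloor\ge\eta x/(2\pi\rho)$. The $n\times n$ matrix with entries $E(\ii(j-l)\omega_0)/a$ has unit diagonal and rank at most $2K$. By Lemma \ref{lem:high}, its other entries have squared modulus at most $\varepsilon$.

Let $r=\lfloor\log n/\log(1/\varepsilon)\rfloor$, so that $n\varepsilon^r\ge1$. The entrywise $r$-th power of the matrix has rank at most the number of monomials of degree $r$ in $2K$ variables. By \eqref{eq:trace} and the binomial series, for $0<z<1$,
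\[
\frac{\varepsilon^{-r}}2\le\frac{n}{1+n\varepsilon^r}\le\binom{2K+r-1}{r}\le z^{-r}(1-z)^{-2K}.
\]
Taking $z=2\varepsilon/(1+\varepsilon)$ gives
\[
2K\log\frac{1+\varepsilon}{1-\varepsilon}\ge r\log\frac2{1+\varepsilon}-\log2,
\]
which proves the first claim. If $\rho\ge2$ and $x\ge\rho^3$, take $\eta=1$. Then $\varepsilon=2/\rho^2\le1/2$ and $n\ge x^{2/3}/(2\pi)$, so $K\ge\rho^2(c\log x/\log\rho-C)$. Combined with $K\ge c\rho^2$ from Theorem \ref{thm:lower}, this proves the second claim. For $\Kall$, Theorem \ref{thm:lower} covers the remaining range $\rho^{5/2}\le x\le\rho^3$.
\end{proof}

\section{Achieving Stability with Few Readings}\label{sec:upper}
Each construction starts from an ideal function $L_0$ with $L_0(0)=\rho$, which uses the whole history of the queue. We then find an announcement with $|L-L_0|\le1/4$.

\subsection{Choosing the Times of the Readings}
Replacing a distributed delay by point delays is a familiar and delicate step in control \cite{Mirkin}. Equally spaced readings reinforce one another at the sampling frequency. We avoid this by letting the spacing change steadily. Our tool is van der Corput's lemma \cite[Lemma 4.4]{Tit}: if $\varphi$ is real and $C^2$ on an interval, and $|\varphi''|\ge r>0$ there, then $|\int e^{\ii\varphi}|\le8/\sqrt r$.

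\begin{lemma}\label{lem:sample}
Let $A,W>0$ and $t_0\ge0$. Suppose that a real function $h\in C^1[0,\infty)$ satisfies
\[
|h(t)|+W|h'(t)|\le(A/W)\,e^{-|t-t_0|/W}.
\]
Then there is a sum $D(s)=\sum_kb_ke^{-s\tau_k}$, with $b_k\in\mathbb R$, $\tau_k\ge0$ and at most $C(1+AW)^{2/3}$ terms, such that $|D(s)-\hat h(s)|\le|s|/4$ on $\mathbb H$.
\end{lemma}
\begin{proof}
First let $G$ be a $C^2$ function on a subinterval of $[0,1]$, with $G''\ge1$ and $|G'|\le3$. For real $n\ge1$, round $G$ to the nearest multiple of $1/n$. By convexity, the result $S$ is a step function with at most $Cn$ pieces. Except at finitely many points,
\[
G-S=\frac1n\sum_{j\ne0}\frac{(-1)^{j+1}}{2\pi\ii j}\,e^{2\pi\ii jnG},
\]
and the partial sums are uniformly bounded. Van der Corput's lemma gives, for every real $\omega$,
\[
\Big|\int(G-S)e^{-\ii\omega t}\,dt\Big|\le\frac1n\sum_{j\ne0}\frac1{2\pi|j|}\cdot\frac8{\sqrt{2\pi|j|n}}\le3n^{-3/2}.
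\]
A function $\Gamma$ with $|\Gamma'|,|\Gamma''|\le1$ is the difference of two such functions, namely $\Gamma+t^2$ and $t^2$. It therefore has a step approximation with $Cn$ pieces and Fourier error at most $6n^{-3/2}$.

Now define $\Gamma(t)=-\int_0^th$ for $0\le t<t_0$, and $\Gamma(t)=\int_t^\infty h$ for $t\ge t_0$. Integration by parts gives
\[
\hat h(s)=\hat h(0)e^{-st_0}-s\hat\Gamma(s).
\]
For $l\in\mathbb Z$, let $J_l=[t_0+lW,\,t_0+(l+1)W)\cap[0,\infty)$. On $J_l$ we have $W^j|\Gamma^{(j)}|\le A_l:=Ae^{1-|l|}$ for $j=0,1,2$. Put $n_l=ne^{-|l|/3}$. If $n_l\ge1$, let $S$ on $J_l$ be the rescaled step approximation with parameter $n_l$. Otherwise let $S=0$ on $J_l$. In both cases the Fourier error on $J_l$ is at most $6A_lWn_l^{-3/2}$.

Summing over $l$, we find that $S$ has compact support and at most $Cn$ jumps, and that $|\hat\Gamma-\hat S|\le CAWn^{-3/2}$ on the imaginary axis. The maximum principle extends this bound to $\mathbb H$. Take $n=C(1+AW)^{2/3}$ with $C$ large, and set $D(s)=\hat h(0)e^{-st_0}-s\hat S(s)$. This sum has one term for $t_0$ and one for each jump of $S$, where $S$ is extended by zero to $t<0$.
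\end{proof}

\subsection{A Known Arrival Rate}
The ideal function must be large at zero and small beyond frequency $1/\Delta$, and its weights should be concentrated in time. The next lemma supplies it.

\begin{lemma}\label{lem:kernel}
Let $m\ge1/2$, $\eta=(2m)^{-1/3}$, and
\[
\psi(s)=\frac{\eta}{1+s}+(1-\eta)\frac{2+s}{2+2s+s^2}.
\]
Then $\psi(0)=1$, and on $\mathbb H$ we have $\re\psi\ge0$ and $|s\psi(s)|\le2$. Moreover, $e^{m\psi}-1=e^m\hat f$ for a real $f\in C^2[0,\infty)$, and there are $t_1\ge0$ and $2\le w\le Cm^{1/3}$ such that
\[
|f^{(j)}(t)|\le Cw^{-j-1}e^{-|t-t_1|/w},\qquad j=0,1,2.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:kernel}.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $\rho>1$ and $x\ge2$, we have $\Kcr\le Cx^{2/3}(\log x)^{8/9}$. Readings of the queue length alone suffice.
\end{theorem}
\begin{proof}
Put
\[
\gamma=\frac1{30\Delta},\qquad m=\log\frac{a+\mu}{\gamma+\mu},\qquad b=\frac\gamma m .
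\]
Since $\mu<a$ and $\gamma\le a/60$, we have $1/2\le m\le\log(30x)$. Define $L_0$ by
\[
1+L_0(s)=\Big(1+\frac\gamma{s+\mu}\Big)e^{m\psi(s/b)}.
\]
Then $L_0(0)=\rho$. On $\mathbb H$, Lemma \ref{lem:kernel} gives $|1+L_0|\ge1$ and $|L_0(s)|\le e^{3\gamma/|s|}-1$.

Let $s\in\mathbb H$ and $0<d\le\Delta$. If $|s|\Delta\ge1/3$, then $|L_0(s)|\le e^{0.3}-1<0.4$. If $|s|\Delta\le1/3$, then
\[
|1+L_0e^{-sd}|=|e^{-sd}|\,\big|(1+L_0)+(e^{sd}-1)\big|\ge e^{-1/3}(2-e^{1/3})>0.4 .
\]
So $|1+L_0e^{-sd}|>0.4$ throughout $\mathbb H$.

Next let $g(t)=be^mf(bt)$ and $h=g'+(\mu+\gamma)g$, so that
\[
(s+\mu)L_0(s)=\gamma+(s+\mu+\gamma)\hat g(s)=\gamma+g(0)+\hat h(s).
\]
With $W=w/b$ and $t_0=t_1/b$, we have $|g^{(j)}(t)|\le Ce^mW^{-j-1}e^{-|t-t_0|/W}$ for $j\le2$. Also $1/\gamma\le W\le C\Delta m^{4/3}$. Hence Lemma \ref{lem:sample} applies to $h$ with $A=Ce^m(\mu+\gamma)\le Ca$.

The sum $E=\gamma+g(0)+D$ satisfies $E(0)=a$, so it defines an announcement, and it has at most $C(xm^{4/3})^{2/3}$ terms. On $\mathbb H$ we have $|L-L_0|\le|s|/(4|s+\mu|)\le1/4$. Therefore $1+Le^{-sd}$ has no zero there.
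\end{proof}

\subsection{All Arrival Rates and Global Convergence}
We now use the multiplier method of Zames and Falb \cite{ZF}, in the form for gradients of convex functions \cite{SK}. We prove the version that we need.

\begin{proposition}\label{prop:global}
Consider an announcement that reads only queue lengths, with $L$ computed at the arrival rate $\lambda$. Let $Z=1-\hat\kappa$, where $\kappa\ge0$ and $\int_0^\infty\kappa\le1$. Suppose that
\begin{equation}\label{eq:ZF}
\re\big[Z(\ii\omega)\big(1+L(\ii\omega)e^{-\ii\omega d}\big)\big]\ge\tfrac12\qquad\text{for all }\omega\in\mathbb R.
\end{equation}
Then the announcement is stable at $(\lambda',d)$ for all $0<\lambda'\le\lambda$. If $\lambda'\le2\lambda/N$, every solution of \eqref{eq:model} with arrival rate $\lambda'$ and continuous initial history converges to the equilibrium.
\end{proposition}
\begin{proof}
The minimum principle extends \eqref{eq:ZF} to $\mathbb H$. Since $\re Z\ge0$, we get $\re[Z(t+Le^{-sd})]\ge1/2$ for all $t\ge1$. The choice $t=\lambda/\lambda'$ proves the first claim.

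For the second claim, put $u_j=q_j-\lambda'/(N\mu)$ and $y(t)=\sum_k\delta_ku(t-d-\tau_k)$. Then $\dot u=-\mu u-\nabla V(y)$, where
\[
V(y)=\frac{\lambda'}\theta\log\Big(\frac1N\sum_je^{-\theta y_j}\Big)+\frac{\lambda'}N\sum_jy_j .
\]
Both $V$ and $\nabla V$ vanish at $0$. The Hessian is $\lambda'\theta(\operatorname{diag}p-pp^{\top})$, where $p$ is the vector of choice probabilities. By Gershgorin's theorem its eigenvalues lie in $[0,\lambda'\theta/2]\subset[0,a]$. Writing $v=\nabla V(y)$ and $\tilde v=\nabla V(\tilde y)$, we therefore have \cite[Theorem 2.1.5]{Nes}
\[
V(\tilde y)\ge V(y)+\langle v,\tilde y-y\rangle+|\tilde v-v|^2/(2a).
\]
In terms of $\xi=y-v/a$ and $\Pi=V(y)-|v|^2/(2a)$, this says $\langle v,\xi-\tilde\xi\rangle\ge\Pi-\tilde\Pi$. Taking each of the two points to be zero in turn shows that $\langle v,\xi\rangle\ge\Pi\ge0$.

Along the solution, set $y$, $v$, $\xi$ and $\Pi$ to zero for $t<0$. For $r,T\ge0$,
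\[
\int_0^T\langle v(t),\xi(t)-\xi(t-r)\rangle\,dt\ge\int_{T-r}^T\Pi(t)\,dt\ge0 .
\]
Integrating against $\kappa(r)$ and using $\langle v,\xi\rangle\ge0$ gives $\int_0^T\langle v,\xi-\kappa*\xi\rangle\,dt\ge0$.

By variation of constants, $\xi=y_0-a^{-1}\mathcal Fv$. Here $y_0\in L^2(0,\infty)$ depends only on the initial history, and $\mathcal F$ is the causal operator with transfer function $1+Le^{-sd}$. Let $v_T=v\mathbf 1_{[0,T]}$. Causality, Plancherel's theorem and \eqref{eq:ZF} give
\[
0\le2\|y_0\|_2\|v_T\|_2-\|v_T\|_2^2/(2a).
\]
Thus $v\in L^2(0,\infty)$, and $\dot u=-\mu u-v$ implies $u(t)\to0$.
\end{proof}

Part (b) below uses random times, as Erd\H{o}s and R\'enyi did for power sums \cite{ER}.

\begin{theorem}\label{thm:all}
Let $\rho>1$, $x\ge2$ and $\mu\Delta\ge1$. Stability on $(0,\lambda]\times(0,\Delta]$ can be achieved by each of the following:
\begin{enumerate}
\item[(a)] an announcement with at most $Cx^{2/3}\rho^{1/3}$ readings of the queue length;
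\item[(b)] an unweighted average of at most $C\rho^2\log x$ readings of the queue length.
\end{enumerate}
With either announcement, every solution with continuous initial history converges to the equilibrium if the delay is at most $\Delta$ and the arrival rate is at most $2\lambda/N$.
\end{theorem}
\begin{proof}
It suffices to verify \eqref{eq:ZF} for $0<d\le\Delta$.

\paragraph{Part (a).} Put
\[
\gamma=\frac1{8\Delta},\qquad b=\frac{\gamma}{\sqrt{1+\rho}-1},\qquad z=\frac\gamma{s+b},\qquad L_0=2z+z^2 .
\]
Then $L_0(0)=\rho$ and $\gamma/\sqrt\rho\le b\le3\gamma/\sqrt\rho\le\mu$. We have $L_0=\hat g$ with $g(t)=(2\gamma+\gamma^2t)e^{-bt}$, and $|g^{(j)}(t)|\le C\rho b^{j+1}e^{-bt/2}$ for $j\le2$. Hence $(s+\mu)L_0=2\gamma+\hat h$ with $h=g'+\mu g$. Lemma \ref{lem:sample} applies with $t_0=0$, $W=2/b$ and $A=Ca$. It gives an announcement $E=2\gamma+D$ with at most $C(x\sqrt\rho)^{2/3}$ readings and $|L-L_0|\le1/4$.

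Take $Z=1/(1+z)$, which corresponds to $\kappa(t)=\gamma e^{-(b+\gamma)t}$. Then
\[
Z(1+Le^{-sd})=1+z+Z(2+z)\,z\,(e^{-sd}-1)+Z(L-L_0)e^{-sd}.
\]
On the imaginary axis, $\re z\ge0$, $|Z|\le1$, $|Z(2+z)|\le2$, and $|z(e^{-sd}-1)|\le\gamma\Delta$. So the real part is at least $1-2\gamma\Delta-1/4=1/2$.

\paragraph{Part (b).} Put $T=4\rho(\Delta+1/\mu)$, $H_0(s)=1/(1+Ts)$ and $L_0=aH_0/(s+\mu)$. On the imaginary axis, $\re H_0\ge0$ and $|\omega H_0|\le1/T$. Also,
\[
\Big|\frac{e^{-\ii\omega d}}{1+\ii\omega/\mu}-1\Big|\le|\omega|(\Delta+1/\mu).
\]
Therefore $\re(L_0e^{-\ii\omega d})\ge-1/4$.

Draw $\tau_1,\dots,\tau_K$ independently from the exponential distribution with mean $T$. The function $H(s)=K^{-1}\sum_ke^{-s\tau_k}$ has mean $H_0(s)$. With probability at least $1/2$, the average of the $\tau_k$ is at most $2T$, and then $H-H_0$ is $3T$-Lipschitz on the imaginary axis.

Cover $[-8a,8a]$ by a grid of spacing $1/(24\rho T)$. Since $\rho\le x$, the grid has at most $Cx^3$ points. At each point, Hoeffding's inequality for the real and imaginary parts gives
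\[
\mathbb P\Big(|H(\ii\omega)-H_0(\ii\omega)|>\frac1{8\rho}\Big)\le4e^{-K/(256\rho^2)}.
\]
For $K=\lceil C\rho^2\log x\rceil$ with $C$ large, these probabilities sum to less than $1/2$. So some choice of distinct ages has $|H-H_0|\le1/(4\rho)$ for all $|\omega|\le8a$. Set $E=aH$. Then $|L-L_0|\le1/4$ for $|\omega|\le8a$, and $|L-L_0|\le2a/|\omega|\le1/4$ elsewhere. Thus \eqref{eq:ZF} holds with $Z=1$.
\end{proof}

To obtain global convergence up to the rate $\lambda$ with $N>2$ queues, apply Theorem \ref{thm:all} to the rate $N\lambda/2$. Theorems \ref{thm:lower}, \ref{thm:long}, \ref{thm:upper} and \ref{thm:all}, together with Proposition \ref{prop:pt}, give every entry of Table \ref{tab}.

\section{Conclusion}\label{sec:end}
Higher derivatives cannot extend the benefit of the velocity announcement, but older readings can. Among announcements of the form \eqref{eq:ann}, the best critical delay grows like $K^{3/2}N/(\lambda\theta)$, up to logarithms, while $K$ is small compared with $\rho^2$. For a fixed system with $\rho>1$, it eventually grows exponentially in $K$.

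The cost also depends on what the manager must guard against. Fix $N$, $\theta$, $\mu$ and $\Delta\ge1/\mu$, and let $\lambda$ grow. One exactly known delay takes order $\log\lambda$ readings. Covering all shorter delays takes $\lambda^{2/3+o(1)}$, and covering all lower arrival rates as well takes order $\lambda$.

These limits concern point readings. A continuously computed average, such as $H_0$ in the proof of Theorem \ref{thm:all}, is not subject to them. We have also placed no limit on the age of a reading or on the time the queues take to settle. It would be useful to add such constraints, to close the two logarithmic gaps in Table \ref{tab}, and to decide whether the bound $\Kall\ge cx$ is sharp when $\mu\Delta<1$.

\section{Appendix}
\subsection{Stability at a Single Delay}\label{app:pt}
The lower bound removes one term at a time by differentiation, as in the bounds on Mahler measure in \cite{DS,AV}.

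\begin{proof}[Proof of Proposition \ref{prop:pt}]
Let $b=\max\{\mu,1/\Delta\}=a/\min\{x,\rho\}$. The function $s+\mu+be^{-s\Delta}$ has no zero in $\mathbb H$. Indeed, a zero would satisfy $|s+\mu|\le b$, which forces $|s|\Delta\le1$, and then the function has positive real part.

Let $n$ be the least integer with $2^n>(\mu+a)/(\mu+b)$, and choose $r\in(0,1)$ with $(1+r)^n=(\mu+a)/(\mu+b)$. Then
\[
\Phi(s)=(s+\mu+be^{-s\Delta})(1+re^{-s\Delta})^n
\]
has no zero in $\mathbb H$. It has the form \eqref{eq:char} with $d=\Delta$ and $E(0)=a$, and it uses $n+1$ lengths and $n$ velocities. Since $n\le1+\log_2(a/b)$, the upper bound follows.

For the lower bound, consider any function
\[
\Phi(s)=s+\nu+\sum_jQ_j(s)e^{-sd_j}
\]
with distinct $d_j\ge\Delta$ and at least one term in the sum, where the $Q_j$ are nonzero polynomials. Suppose that $\Phi$ has no zero with $\re s>0$ and that $\Phi(0)\ne0$. Let $\tau=\max_jd_j$. We claim that $\re(\Phi'/\Phi)\ge-\tau/2$ for $\re s>0$.

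The zeros $s_k$ number $O(R)$ in $|s|\le R$. They satisfy $|\re s_k|=O(\log(2+|s_k|))$, because the term with exponent $\tau$ dominates further to the left. Hence $\sum_k|\re s_k|/|s_k|^2<\infty$, and Hadamard's factorization gives a real constant $B$ with
\[
\re\frac{\Phi'(s)}{\Phi(s)}=B+\sum_k\re\frac1{s-s_k}.
\]
Add this identity at $s=\sigma$ and $s=-\sigma$, and let $\sigma\to+\infty$. The left side tends to $-\tau$. Each pair of terms in the sum tends to zero. Apart from the finitely many real zeros, the pairs are dominated by the summable sequence $2|\re s_k|/(\operatorname{Im}s_k)^2$. So $B=-\tau/2$. Every term of the sum is positive when $\re s>0$, which proves the claim.

It follows that $\tilde\Phi=\Phi+\Phi'/\tau$ satisfies $|\tilde\Phi|\ge|\Phi|/2$ on $\mathbb H$. It has the same form as $\Phi$, with $\nu$ increased by $1/\tau\le1/\Delta$. The polynomial $Q$ that multiplies $e^{-s\tau}$ becomes $Q'/\tau$, and the other degrees do not change. Start from the characteristic function of a stable announcement, for which $\sum_j(1+\deg Q_j)\le2K$ by Proposition \ref{prop:adv}. After at most $2K$ steps no exponential remains. Evaluating at $s=0$ gives
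\[
a+\mu\le4^K(\mu+2K/\Delta)\le4^K(1+2K)\,b\le12^Kb.\qedhere
\]
\end{proof}

\subsection{Concentration of the Ideal Weights}\label{app:kernel}
\begin{proof}[Proof of Lemma \ref{lem:kernel}]
For real $v$, direct calculation gives
\[
\re\psi(\ii v)=\frac\eta{1+v^2}+\frac{4(1-\eta)}{4+v^4},\qquad \Big|\frac{\ii v(2+\ii v)}{2+2\ii v-v^2}\Big|^2=\frac{4v^2+v^4}{4+v^4}\le2 .
\]
The maximum principle then gives the bounds on $\mathbb H$. The poles of $\psi$ have real part $-1$. Hence on $\re s\ge-1/2$ we have $|\psi(s)|\le C/(1+|s|)$, and the first three derivatives of $\psi$ are bounded, uniformly in $\eta$. Also $\psi'(0)=-(1+\eta)/2$ and $\psi''(0)=2\eta$.

Set $t_1=-m\psi'(0)\le m$ and $w=1/(\varepsilon\eta)$, where $\varepsilon\le1/2$ is a small absolute constant. Let $\sigma=\pm1/w$ and $u=\min\{|v|,1\}$. We have $\re\psi(\ii v)\le1-\eta u^2/2$. Since $\re\psi'(\ii v)$ is even in $v$, it equals $\psi'(0)+O(u^2)$. On the segment from $\ii v$ to $\sigma+\ii v$ we have $|\psi''|\le C(\eta+u)$. Taylor's theorem gives
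\begin{align*}
\re\psi(\sigma+\ii v)&\le1+\sigma\psi'(0)-\eta u^2/2+C|\sigma|u^2+C\sigma^2(\eta+u)\\
&\le1+\sigma\psi'(0)-\eta u^2/4+C\eta^3 ,
\end{align*}
where the second line uses $2\eta u\le\eta^2+u^2$ and the smallness of $\varepsilon$. Since $m\eta^3=1/2$, the number $z=m\psi(\sigma+\ii v)$ satisfies
\[
\re z\le Y:=m-\sigma t_1-\frac{u^2}{8\eta^2}+C,\qquad\text{and}\qquad Y\ge m/4 .
\]

Write $e^z-1=z+z^2/2+z^3/6+r(z)$. The inverse transforms of $\psi$, $\psi^2$ and $\psi^3$, and their first two derivatives, are bounded by $Ce^{-t/2}$ on $[0,\infty)$. So the first three terms contribute at most $Cm^3e^{-m-t/2}$ to $|f^{(j)}(t)|$. This is at most $Cw^{-3}e^{-|t-t_1|/w}$, because $|t-t_1|/w\le(t+m)/2$.

The remainder $r(m\psi(s))$ is analytic and $O(|s|^{-4})$ on $\re s\ge-1/2$. Its inverse transform is therefore $C^2$ and can be computed on the line $\re s=\sigma$. On this line $|r(z)|\le e^{\re z}+Cm^3\le Ce^Y$. For $|v|\ge1$ we also have $|r(z)|\le|z|^4\max\{1,e^{\re z}\}\le Cm^4v^{-4}e^Y$. For $j\le2$, the remainder thus contributes to $|f^{(j)}(t)|$ at most
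\[
Ce^{\sigma(t-t_1)}\Big(\int_{-1}^1(\eta+|v|)^je^{-v^2/(8\eta^2)}\,dv+m^4e^{-1/(8\eta^2)}\Big)\le C\eta^{j+1}e^{\sigma(t-t_1)}.
\]
Choosing the sign of $\sigma$ opposite to that of $t-t_1$ completes the proof.
\end{proof}

\end{document}
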